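# High-Dimensional Model Selection for the Ising Model with Dependent Misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the graph of an Ising model on $p$ nodes from misclassified states, when neither the error rates nor the dependence among the errors is known. The answer depends on the range of that dependence. If each error depends on a bounded number of others, then $O(\log p)$ observations and polynomial time suffice at every temperature, for bounded-degree graphs that satisfy two local conditions. The errors may be large and asymmetric. The graphs covered include random regular graphs of degree at least five and periodic lattices with positive couplings. If the errors are sign flips whose correlations merely decay, there is a phase transition. On graphs of large girth and degrees between $3$ and $d$, with couplings bounded by $\beta$, $O(\log p)$ observations suffice when $(d-1)\tanh\beta<1$. When $(d-1)\tanh\beta>1$, two graphs with no common edge can produce exactly the same data distribution.

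## 1 Introduction

This paper asks whether the graph of an Ising model can be recovered when its states are recorded with errors that depend on one another in an unknown way. The question arises from Sinclair and Hooker (2017), who introduced the misclassified Ising model for functional magnetic resonance imaging (fMRI) and named dependent misclassification as a direction for future work. The difficulty is that dependent errors create associations among the recorded states, just as edges do.

Model selection without errors is well understood. Ravikumar et al. (2010) analyze nodewise $\ell_1$-regularized logistic regression under an incoherence condition. Bento and Montanari (2009) show that this method can fail at low temperature. That failure is not intrinsic: Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) recover bounded-degree graphs from $O(\log p)$ observations at any fixed temperature.

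Earlier results with misclassification are of three kinds.

- **Small errors.** Bresler et al. (2008) and Sinclair and Hooker (2017) allow dependence, but need the errors to be small relative to the edges sought.
- **Known errors.** Goel et al. (2019) treat independent flips with known probabilities, and note an extension to fixed blocks that flip together.
- **Unknown independent errors on trees.** Katiyar et al. (2020), Casanellas et al. (2021) and Tandon et al. (2021) recover a tree up to an unavoidable ambiguity at its leaves.

Here the errors are large, unknown and dependent, and the graph has cycles. Theorem 1 gives exact recovery at every temperature when the dependence has finite range. The error law is otherwise nonparametric, and the graph describing its dependence is unknown. Theorem 2 shows that when the dependence only decays, recovery is possible up to the uniqueness threshold of the $d$-regular tree, and beyond it the graph can fail to be identifiable. We know of no earlier result of either kind.

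Several ideas are borrowed. Instruments and rank conditions are standard tools for misclassified and latent variables (Hu, 2008; Allman et al., 2009). The propagation step in Appendix A is a probabilistic form of zero forcing (Burgarth and Giovannetti, 2007), and our use of unique neighbors resembles that of Sipser and Spielman (1996). Recovering a graph from unlabeled closed neighborhoods is the star system problem (Fomin et al., 2011). Ratios of correlations are used for latent trees by Choi et al. (2011), and Anandkumar and Valluvan (2013) extend latent tree methods to graphs of large girth.

Section 2 defines the model and states the guarantees. Section 3 describes the algorithms. Section 4 gives examples of networks, and Section 5 gives examples of errors, including an fMRI thresholding model. Proofs are in the appendices.

## 2 Dependent Misclassification and Theoretical Guarantees

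### 2.1 Ising Model

Let $G=(V,E)$ have $p$ nodes and maximum degree at most $d$. The latent vector $X\in\{-1,1\}^V$ has mass function

$$
P(x)\propto\exp\Big\{\sum_{\{s,t\}\in E}\theta_{st}x_sx_t+\sum_{s\in V}h_sx_s\Big\}.
$$

We assume $|\theta_{st}|\ge\alpha>0$ on every edge and $|h_s|+\sum_t|\theta_{st}|\le\lambda$ at every node, where $\alpha\le\lambda$. Put $\eta=1/(1+e^{2\lambda})$. Given any other states, a node takes each value with probability at least $\eta$.

Write $N(v)$ for the neighbors of $v$ and $N[v]=N(v)\cup\{v\}$. For $B\subset V$, let $\partial B$ be the set of nodes outside $B$ with a neighbor in $B$. A *unique neighbor* of $B$ is a node outside $B$ with exactly one neighbor in $B$, and $U(B)$ is the set of these nodes.

### 2.2 Neighborhood-based Model Selection

Nodewise methods rest on the residual

$$
F_v(X)=X_v-\tanh\Big(h_v+\sum_{t\in N(v)}\theta_{vt}X_t\Big),
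\qquad \mathbb E[F_v\mid X_{V\setminus\{v\}}]=0. \tag{1}
$$

Misclassification destroys this identity. Regression on the recorded states is then biased, and the guarantee of Sinclair and Hooker (2017) omits edges below a level that does not shrink with the sample size. We will look for the sets of nodes on which *some* function of the recorded states behaves like a residual.

### 2.3 Misclassified Ising Model with Dependent Errors

We observe $n$ independent copies of a vector $Y\in\{-1,1\}^V$, generated from $X$ by an unknown conditional law. For an integer $D\ge0$, set

$$
K=(d+1)(2D+1),\qquad k=dK.
$$

Finite-range errors are defined by two conditions.

*(A1) Range Condition.* For each $A\subset V$, the law of $Y_A$ given $X$ depends only on $X_A$. Moreover, there is a graph $H$ on $V$ of maximum degree at most $D$ such that $Y_A$ and $Y_{A'}$ are independent given $X$ whenever $A,A'$ are disjoint and no edge of $H$ joins them.

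*(A2) Signal Condition.* Let $T_Af(x_A)=\mathbb E[f(Y_A)\mid X_A=x_A]$. There is $\kappa>0$ such that $\|T_Af\|_\infty\ge\kappa\|f\|_\infty$ for all $f$ and all $|A|\le k$.

The graph $H$ is unknown, and it may coincide with $G$ or be unrelated to it. Condition (A2) says that the errors on a small set of nodes can in principle be inverted. For independent flips, $D=0$, and (A2) holds whenever the rates are bounded away from $1/2$.

Our second error model has no finite range.

*(A3) Weak Dependence Condition.* $Y_s=\zeta_sX_s$, where $\zeta\in\{-1,1\}^V$ is independent of $X$ and $q_s=\mathbb E\zeta_s\ge q>0$. For each $s$, at most $D$ nodes $t$ satisfy $|\operatorname{Cov}(\zeta_s,\zeta_t)|>q_sq_t/10$.

The misclassification rate of node $s$ is $(1-q_s)/2$, so any rates bounded away from $1/2$ are allowed.

### 2.4 Theoretical Guarantees

The first theorem uses two conditions on the graph.

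*(A4) Expansion Condition.* One of the following holds for all sets $B$ with $2\le|B|\le K+1$.

- (i) $|U(B)|>\max_{v\in B}\deg v$.
- (ii) $G$ is $d$-regular, all couplings are positive, $|U(B)|\ge d$, and $|\partial B|>d$ if $B$ is connected.

*(A5) Short Cycle Condition.* Whenever $v\in N(u)$, some $w\in N(u)\setminus\{v\}$ satisfies $N[w]\cap N[v]=\{u\}$.

Condition (A5) says that every edge extends, at either end, to a path on three nodes lying in no triangle or square. Define

$$
\sigma=\kappa^2(\eta/2)^k(\alpha\eta/2)^K.
$$

**Theorem 1 (finite range).** *Assume (A1), (A2), (A4) and (A5), and let $0<\delta<1$. If*

$$
n\ge4^{d+3}\sigma^{-2}\big\{(k+d+1)\log(3p)+\log(2/\delta)\big\},
$$

*then the algorithm of Sections 3.1 and 3.2 returns $E$ with probability at least $1-\delta$. It uses only the data and the bounds $d,D,\alpha,\lambda,\kappa$, and runs in time $\operatorname{poly}(n)\,p^{O(k)}$.*

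The proof is in Appendix A. The bounds $\alpha$, $\lambda$ and $\kappa$ are unrelated apart from $\alpha\le\lambda$. Thus weak edges are recovered under large errors, at any temperature. The order $\log p$ is the same as in the error-free problem.

**Theorem 2 (phase transition).** *Let $d\ge3$, and consider models with $h=0$, degrees between $3$ and $d$, couplings $\alpha\le|\theta_{st}|\le\beta$ on the edges, and errors satisfying (A3).*

*(a) Suppose $(d-1)\tanh\beta<1$. For every $\alpha,q,D$ there are $g$ and $L$ with the following property. If $n\ge L\log(2p/\delta)$, then with probability at least $1-\delta$ the algorithm of Section 3.3 recovers $N(u)$ for every node $u$ whose ball of radius $g$ induces a tree. In particular, it recovers $E$ if the girth is at least $2g+2$. For fixed $d,\alpha,\beta,q$, one may take $g=O(\log(D+2))$ and $L=(D+2)^{O(1)}$.*

*(b) Suppose $(d-1)\tanh\beta>1$. There are $q>0$ and $D<\infty$ such that, for every $g$, two such models have exactly the same law of $Y$, although their graphs have no common edge. Both graphs are $d$-regular with girth at least $g$, and all couplings equal $\beta$.*

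The proof is in Appendix B. The errors in (b) are those of an Ising model in its plus phase. Their rate tends to zero as $\beta\to\infty$, and their covariances decay uniformly with distance in the underlying graph.

For large girth, the graphs in (b) satisfy (A4) and (A5). Hence finite range cannot be replaced by decay of correlations in Theorem 1. Some condition on sets of about $D$ nodes is also needed there.

**Proposition 3.** *Let $h=0$. Suppose $B$ is connected, $|B|\le D+2$, the couplings inside $B$ are positive, and only one node of $B$ has neighbors outside $B$. Replace the edges inside $B$ by any other connected graph with positive couplings. Then the two models give the same law of $Y$ under suitable errors satisfying (A1) and (A2) for some $\kappa>0$.*

## 3 Algorithms for Estimating $E$

### 3.1 Testing a Set of Nodes

For $W\subset V$ with $1\le|W|\le d+1$, define

$$
\Delta(W)=\min_R\ \min_{\|f\|_\infty=1}\ \max_{S,y}\ \big|\mathbb E\big[f(Y_W)\mathbf 1\{Y_S=y\}\big]\big|. \tag{2}
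$$

Here $R$ ranges over sets of at most $D(d+1)$ nodes, $S$ over subsets of $V\setminus(W\cup R)$ of size at most $k$, and $y$ over $\{-1,1\}^S$. The set $R$ is a guess at the nodes whose errors depend on those in $W$. The remaining nodes serve as instruments.

Let $\hat\Delta(W)$ be (2) with sample averages in place of expectations. For fixed $R$, it is found by solving $2^{|W|}$ linear programs, one for each point at which $f$ is set equal to $1$.

### 3.2 Obtaining Neighborhoods and Edges

Every closed neighborhood has $\Delta=0$. Other sets can also have $\Delta=0$, because residuals at nearby nodes can be combined. The following procedure removes them. For a family $\mathcal B$ of sets, let $\Gamma(\mathcal B)$ consist of the nodes lying in exactly one member.

1. For $j=1,\dots,d+1$ in turn, consider each $W$ of size $j$ with $\hat\Delta(W)<\sigma/2$. Accept $W$ unless $\Gamma(\mathcal B)\subset W$ for some nonempty family $\mathcal B$ of at most $K$ accepted sets, all of size less than $j$.
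2. Call two nodes *linked* if at least two accepted sets contain both. In each accepted set, find the node linked to all the other members, and join it to them.

If the node in Step 2 does not exist or is not unique, the algorithm reports failure.

### 3.3 Selection under Weak Dependence

Let $\hat c(u,s)$ be the sample mean of $Y_uY_s$. The thresholds $\tau_1\ge\tau_2>0$ are specified in Appendix B.1. For distinct $u,v$, put

$$
S_{uv}=\{s:\ |\hat c(u,s)|\ge\tau_2,\ |\hat c(v,s)|\ge\tau_2\}.
$$

Join $u$ and $v$ if both of the following hold.

1. Some $s$ has $|\hat c(u,s)|\ge\tau_1$ and $|\hat c(v,s)|\ge\tau_1$.
2. There are two intervals of the form $[x,2x]$ whose union contains $|\hat c(u,s)/\hat c(v,s)|$ for all but at most $2D$ nodes $s\in S_{uv}$.

On a tree, this ratio is essentially determined by the point where the path from $s$ meets the path between $u$ and $v$. It takes two values exactly when $u$ and $v$ are adjacent. Sign errors perturb the correlations multiplicatively, so the ratio remains informative even when the correlations are very small.

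## 4 Examples of Networks

**Proposition 4.** *Conditions (A4) and (A5) hold for the following graphs.*

*(a) Every graph of minimum degree at least $3$ and girth greater than $2K+2$.*

*(b) With probability tending to one, a uniformly random $d$-regular graph with fixed $d\ge5$, for all $D\le cp$, where $c=c(d)>0$.*

*(c) The lattice $(\mathbb Z/M\mathbb Z)^m$ with $m\ge2$, $d=2m$, $M\ge4(K+1)$ and positive couplings.*

Propositions 3 and 4 are proved in Appendix C. Theorem 1 places no restriction on $D$ relative to $p$. By (b), a random regular graph therefore remains identifiable when each error may depend on a constant fraction of the others, although the sample bound is then very large.

## 5 fMRI Example and Other Error Models

Condition (A2) has a simple sufficient form. Under (A1), $\mathbb E[\prod_{s\in S}Y_s\mid X]$ is a multilinear polynomial in $X_S$ with coefficients in $[-1,1]$. Let $b(S)$ be its coefficient of $\prod_{s\in S}X_s$. The matrix of $T_A$ in the monomial basis is triangular, with diagonal entries $b(S)$. Thus (A2) holds, with $\kappa$ depending only on $k$ and $b_0$, whenever $|b(S)|\ge b_0>0$ for all $|S|\le k$.

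### 5.1 Thresholded Signals

In fMRI, a region is declared active when a noisy continuous response exceeds a threshold. A model for this is

$$
Y_s=\operatorname{sign}(\mu_sX_s+Z_s-c_s),
$$

where $Z$ is a centered Gaussian vector independent of $X$. Suppose each row of its covariance matrix has at most $D$ nonzero off-diagonal entries, as happens after local smoothing of white noise. Then (A1) holds.

Given $Z$, the coefficient of $X_s$ in $Y_s$ is $\mathbf 1\{|Z_s-c_s|<\mu_s\}$ when $\mu_s>0$. Therefore

$$
b(S)=P\big(|Z_s-c_s|<\mu_s\text{ for all }s\in S\big).$$

This is bounded below if the $c_s$ are bounded and both the $\mu_s$ and the covariance eigenvalues lie in a compact subset of $(0,\infty)$. Theorem 1 then applies with the amplitudes, thresholds, covariance and sparsity pattern all unknown.

### 5.2 Dependent Flips

Suppose independent events each flip a fixed set of at most $m$ nodes, with probability at most $\gamma<1/2$. If every node belongs to at most $m$ of these sets, then $D\le m(m-1)$ and $b(S)\ge(1-2\gamma)^{m|S|}$. The sets may overlap and need not be known.

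For (A3), it suffices that $q_s\ge q$ and that the covariance matrix of $\zeta$ has operator norm at most $\Lambda$. Each row then has squared length at most $\Lambda^2$, so $D\le100\Lambda^2/q^4$. In particular, Theorem 2(a) covers errors with $q_s\ge q$ that follow a second unknown Ising model satisfying Dobrushin's condition.

## 6 Conclusion

Dependence due to a network can be separated from dependence among its measurement errors without knowing the error law. For finite-range errors, local conditions on the graph make this possible at every temperature. For weakly dependent flips on graphs of large girth, the boundary is the tree uniqueness threshold.

The algorithms establish what is possible. Their constants are large, and we report no numerical study. We recover edges but do not estimate couplings, and we do not claim that (A4) and (A5) are the weakest sufficient conditions. The critical case $(d-1)\tanh\beta=1$ is open, as is the analogue of Theorem 2(a) on lattices.

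## Appendix A Proof of Theorem 1

### A.1 Notation

Call a nonempty set $B$ a *trap* for $W$ if $U(B)\subset W$ and every connected component of $B$ meets $W$. A trap satisfies

$$
|W|\ge|U(B)|+\text{(number of components of }B). \tag{3}
$$

A singleton $\{v\}$ is a trap exactly when $N[v]\subset W$.

Under (A4), distinct nodes have distinct closed neighborhoods, since $N[u]=N[v]$ would give $U(\{u,v\})=\emptyset$. Write $\Gamma(B)=\Gamma(\{N[v]:v\in B\})$. This set consists of $U(B)$ and the nodes of $B$ with no neighbor in $B$. Hence $\Gamma(B)\subset W$ for every trap $B$.

### A.2 Proof

We use the following lemma, proved in Appendix A.3.

**Lemma A.** *Assume (A1) and (A2).*

*(a) $\Delta(N[v])=0$ for every $v$.*

*(b) If $\Delta(W)<\sigma$, then $W$ has a trap with at most $K$ nodes.*

*(c) If, in addition, (A4)(ii) holds, the trap can be taken to be a singleton.*

**Sampling error.** There are at most $(3p)^{k+d+1}$ events that specify the values of at most $k+d+1$ coordinates of $Y$. By Hoeffding's inequality and the bound on $n$, with probability at least $1-\delta$ all their empirical frequencies are within $\sigma/2^{d+3}$ of their probabilities. Each expectation in (2) combines at most $2^{d+1}$ of these probabilities, with coefficients in $[-1,1]$. Thus $|\hat\Delta(W)-\Delta(W)|\le\sigma/4$ for all $W$.

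Work on this event. Every closed neighborhood passes the test $\hat\Delta<\sigma/2$, and every set that passes has a trap as in Lemma A.

**Step 1 accepts exactly the closed neighborhoods.** Under (A4)(ii), a set that passes contains some $N[v]$. This has size $d+1$, so the set equals $N[v]$. No smaller set is accepted, and so no closed neighborhood is excluded.

Under (A4)(i), we use induction on $j$. Assume the accepted sets of size less than $j$ are exactly the closed neighborhoods of those sizes.

Let $|N[v]|=j$. If $N[v]$ were excluded, there would be a set $B$ with $v\notin B$, $1\le|B|\le K$ and $\Gamma(B)\subset N[v]$. A unique neighbor of $B\cup\{v\}$ is either adjacent to $v$ or belongs to $U(B)\setminus\{v\}\subset N(v)$. Therefore $|U(B\cup\{v\})|\le\deg v$, contrary to (A4)(i). So $N[v]$ is accepted.

Conversely, let $W$ of size $j$ be accepted, and let $B$ be a trap for it with $|B|\le K$. We have $\Gamma(B)\subset W$, yet $W$ was not excluded. Hence some $v\in B$ has $\deg v+1\ge j$. If $|B|\ge2$, then (3) and (A4)(i) give

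$$
j\ge|U(B)|+1\ge\deg v+2\ge j+1,
$$

which is impossible. So $B=\{v\}$ and $N[v]\subset W$. Comparing sizes gives $W=N[v]$.

**Step 2 returns $E$.** The number of closed neighborhoods containing both $x$ and $y$ is $|N[x]\cap N[y]|$. Adjacent nodes are therefore linked, and $u$ is linked to every other member of $N[u]$. If $v\in N(u)$, then (A5) supplies another member $w$ of $N[u]$ that is not linked to $v$. So $u$ is the only node selected in $N[u]$.

Finally, the numbers of sets, families and linear constraints examined are all $p^{O(k)}$. This gives the running time. $\square$

### A.3 Proof of Lemma A

By (A2), $T_A$ is invertible for $|A|\le k$, and its inverse has norm at most $1/\kappa$. By (A1), if $W$ and $S$ are disjoint and no edge of $H$ joins them, then

$$
\mathbb E[f(Y_W)g(Y_S)]=\mathbb E[T_Wf(X_W)\,T_Sg(X_S)]. \tag{4}
$$

**Part (a).** Take $W=N[v]$, let $R$ be the set of $H$-neighbors of $W$, and let $f$ be $T_W^{-1}F_v$ scaled to have norm one. Every admissible $S$ omits $v$. The right side of (4) then vanishes by (1).

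**Part (b).** Let $R$ and $f$ attain the minimum in (2), and put $F=T_Wf$. Then $\|F\|_\infty\ge\kappa$. For $B\subset V$, define

$$
e(B)=\big\|\mathbb E[F(X_W)\mid X_{V\setminus B}]\big\|_\infty .
$$

We show that $e$ is small for one set, and then shrink that set.

Let $B_0$ be the union of $W$, $R$ and the $H$-neighbors of $W$. Then $|B_0|\le K$. The set $S=\partial B_0$ has at most $k$ nodes, is admissible in (2), and satisfies (4). For a configuration $x$ on $S$, apply (4) with $g=T_S^{-1}\mathbf 1_{\{x\}}$. Since $\|g\|_\infty\le1/\kappa$,

$$
\big|\mathbb E[F(X_W)\mathbf 1\{X_S=x\}]\big|<2^k\sigma/\kappa .
$$

Also $P(X_S=x)\ge\eta^k$. By the Markov property, $\mathbb E[F\mid X_{V\setminus B_0}]=\mathbb E[F\mid X_S]$. Hence

$$
e(B_0)<(2/\eta)^k\sigma/\kappa=\kappa(\alpha\eta/2)^K. \tag{5}
$$

There are two ways to shrink a set $B$.

*Removing a component.* Suppose a component $B'$ of $B$ is disjoint from $W$. The function $\mathbb E[F\mid X_{V\setminus(B\setminus B')}]$ depends only on coordinates in $W\cup\partial(B\setminus B')$. None of these lies in $B'$. The function therefore equals $\mathbb E[F\mid X_{V\setminus B}]$, and $e(B\setminus B')=e(B)$.

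*Removing a node.* Suppose $w\in U(B)\setminus W$, and let $v$ be its neighbor in $B$. Fix all states outside $B\cup\{w\}$. Let $\phi_\pm$ be the conditional mean of $F$ given these states, $X_w$, and $X_v=\pm1$. It does not depend on $X_w$, because $w\notin W$ and $w$ has no neighbor in $B\setminus\{v\}$.

Let $\pi_\pm$ be the conditional probability of $X_v=1$ given the fixed states and $X_w=\pm1$. The state of $w$ enters the conditional law on $B$ only through the factor $\exp(\theta_{vw}x_vx_w)$. So the log odds of $\pi_+$ and $\pi_-$ differ by $4\theta_{vw}$. Both probabilities lie in $[\eta,1-\eta]$, which gives

$$
|\pi_+-\pi_-|\ge4\alpha\eta(1-\eta)\ge2\alpha\eta .
$$

By the definition of $e(B)$,

$$
|\pi\phi_++(1-\pi)\phi_-|\le e(B)\qquad\text{for }\pi\in\{\pi_+,\pi_-\}.
$$

Subtracting the two expressions yields $|\phi_+-\phi_-|\le e(B)/(\alpha\eta)$. Each $\phi_\pm$ is within this distance of either weighted average. Since $2\alpha\eta\le1$, we obtain

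$$
e(B\setminus\{v\})\le\frac{2}{\alpha\eta}\,e(B).
$$

Starting from $B_0$, apply these operations until neither is available. By (5), the final set $B$ satisfies

$$
e(B)<\kappa(\alpha\eta/2)^{|B|}. \tag{6}
$$

It is nonempty, since $e(\emptyset)=\|F\|_\infty\ge\kappa$. As neither operation applies, $B$ is a trap.

**Part (c).** Suppose this trap has at least two nodes. By (3), (A4)(ii) and $|W|\le d+1$, it is connected, $|U(B)|=d$, and $W=U(B)\cup\{v\}$ for some $v\in B$. Since $|\partial B|>d$, there is a node $w\in\partial B\setminus W$.

Fix the states outside $B\cup\{w\}$. Then $F=f_0+f_1X_v$, where $f_0,f_1$ do not depend on $X_w$. The couplings are positive, so by Holley's inequality the conditional laws given $X_w=\pm1$ admit a coupling $X^+\ge X^-$. Put $m_z=\mathbb E(X_z^+-X_z^-)$, so that $m_w=2$.

On $[-\lambda,\lambda]$, the derivative of $\tanh$ is at least $4\eta(1-\eta)\ge2\eta$. Applying (1) at $z\in B$ under both conditional laws gives $m_z\ge2\alpha\eta\,m_{z'}$ for each neighbor $z'$ of $z$. Following a path from $w$ to $v$ through $B$, we find $m_v\ge2(2\alpha\eta)^{|B|}$.

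The two conditional means of $F$ differ by $f_1m_v$, so $|f_1|\le e(B)(2\alpha\eta)^{-|B|}$. For either value of $X_v$,

$$
|F|\le e(B)+2|f_1|\le3e(B)(2\alpha\eta)^{-|B|}\le e(B)\Big(\frac{2}{\alpha\eta}\Big)^{|B|}<\kappa,
$$

by (6). The fixed states were arbitrary, so this contradicts $\|F\|_\infty\ge\kappa$. $\square$

## Appendix B Proof of Theorem 2

### B.1 Recovery below the Threshold

Put $\rho=(d-1)\tanh\beta<1$, $t_0=\tanh\alpha$ and $C_0=d\beta/(1-\rho)$. Write $C(x,s)=\mathbb EX_xX_s$ and

$$
c(x,s)=\mathbb EY_xY_s=C(x,s)\,\mathbb E\zeta_x\zeta_s .
$$

When the shortest path from $x$ to $s$ is unique, let $\Pi(x,s)$ be the product of $\tanh\theta$ over its edges. We use a standard estimate, proved in Appendix B.2.

**Lemma B.** *Suppose the ball of radius $m\ge1$ about $x$ induces a tree. If $s$ is outside the ball, then $|C(x,s)|\le C_0\rho^m$. If $\operatorname{dist}(x,s)=j\le m$, then $|C(x,s)-\Pi(x,s)|\le C_0\rho^{m-j}$.*

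Choose the constants in the following order, taking each integer as small as possible:

$$
\begin{aligned}
&r\ge1\ \text{ with }\ 2^{r-1}>4D, &&\tau_1=q^2t_0^{\,r+1}/2,\\
&\ell_1\ge1\ \text{ with }\ C_0\rho^{\ell_1}<\tau_1/2, &&\tau_2=q^2t_0^{\,2\ell_1+r}/2,\\
&\ell\ge2\ell_1+r\ \text{ with }\ C_0\rho^{\ell}<\tau_2/2,\\
&m\ge\ell\ \text{ with }\ C_0\rho^{m-\ell}\le t_0^{\,\ell}/100, &&g=2m.
\end{aligned}
$$

All these integers are $O(\log(D+2))$. Take $L$ to be a large absolute constant times $\tau_2^{-2}$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\hat c-c|\le\tau_2/200$ for all pairs. Work on this event, and fix $u$ whose ball of radius $g$ induces a tree.

Lemma B applies, with any radius from $1$ to $m$, at every $x$ within distance $m$ of $u$. Since $|c|\le|C|$, for such $x$,

$$
|\hat c(x,s)|\ge\tau_1\ \Rightarrow\ \operatorname{dist}(x,s)\le\ell_1,
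\qquad
|\hat c(x,s)|\ge\tau_2\ \Rightarrow\ \operatorname{dist}(x,s)\le\ell. \tag{7}
$$

Using the first implication twice shows that $(u,v)$ fails the first test in Section 3.3 if $\operatorname{dist}(u,v)>2\ell_1$. So fix $v\ne u$ with $\operatorname{dist}(u,v)\le2\ell_1$.

Call $s$ *good* if $|\operatorname{Cov}(\zeta_x,\zeta_s)|\le q_xq_s/10$ for both $x=u$ and $x=v$. At most $2D$ nodes are not good. If $s$ is good, $x\in\{u,v\}$ and $\operatorname{dist}(x,s)\le\ell$, then Lemma B gives

$$
0.89\le\frac{|c(x,s)|}{q_xq_s|\Pi(x,s)|}\le1.12. \tag{8}
$$

For $s\in S_{uv}$, (7) gives the required distance bounds, and the sampling error changes $|c(x,s)|$ by at most one percent. Thus, for every good $s\in S_{uv}$,

$$
\Big|\frac{\hat c(u,s)}{\hat c(v,s)}\Big|\in\Big[\tfrac34Q(s),\ \tfrac43Q(s)\Big],
\qquad
Q(s)=\frac{q_u|\Pi(u,s)|}{q_v|\Pi(v,s)|}. \tag{9}
$$

**Adjacent nodes.** More than $4D$ nodes lie within distance $r$ of $u$, so one of them is good. It is within distance $r+1$ of both $u$ and $v$, and by (8) it satisfies the first test.

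For $s\in S_{uv}$, one of the paths from $s$ to $u$ and to $v$ extends the other by the edge $uv$. So $Q(s)$ is one of the two values $(q_u/q_v)|\tanh\theta_{uv}|^{\pm1}$. The endpoints of each interval in (9) have ratio $16/9<2$. The second test is therefore satisfied.

**Nonadjacent nodes.** Let $u=z_0,z_1,z_2,\dots$ be the path from $u$ to $v$. Each of $z_0,z_1,z_2$ has a neighbor off this path, because all degrees are at least three. The branch through that neighbor contains at least $2^{r-1}>4D$ nodes at distance $r$ from $z_j$. More than $2D$ of them are good. They are within distance $2\ell_1+r$ of both $u$ and $v$, so by (8) they belong to $S_{uv}$.

On the group attached to $z_j$, the function $Q$ has a constant value $Q_j$. Since $\tanh\beta<1/(d-1)\le1/2$,

$$
Q_j/Q_{j+1}=\tanh^{-2}\theta_{z_jz_{j+1}}>4\qquad(j=0,1).
$$

By (9), observed ratios from different groups differ by a factor greater than $4\cdot9/16>2$. An interval $[x,2x]$ thus meets at most one group. Two such intervals miss an entire group of more than $2D$ nodes, and the second test fails. This proves part (a). $\square$

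### B.2 Proof of Lemma B

Condition on the states outside the ball. The result is an Ising model on a tree rooted at $x$. Its only fields are at depth $m$, and they have magnitude at most $(d-1)\beta$.

Summing out a leaf with field $a$ and coupling $\theta$ gives its parent the field $\operatorname{artanh}(\tanh\theta\tanh a)$. This has magnitude at most $|a|\tanh\beta$. By induction, the fields received by a node at depth $j$ have total magnitude at most $d\beta\rho^{m-j}$. At the root, this bounds the conditional mean of $X_x$ by $d\beta\rho^m$, and the first claim follows.

For the second claim, sum out all nodes off the path from $x$ to $s$. The fields left on the path have total magnitude at most $C_0\rho^{m-j}$. Without them, the mean of $X_xX_s$ is $\Pi(x,s)$. The derivative of this mean with respect to any one field is a covariance of two signs, so has magnitude at most one. Averaging over the outside states finishes the proof. $\square$

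### B.3 Non-identifiability above the Threshold

We use three published results.

1. If a finite symmetric subset of $SL_2(\mathbb Z)$ generates a group with no solvable subgroup of finite index, then its Cayley graphs in $SL_2(\mathbb F_\ell)$, for large primes $\ell$, form an expander family (Bourgain and Gamburd, 2008).
2. Consider $d$-regular graphs with girth tending to infinity and edge expansion bounded away from zero, and let $(d-1)\tanh\beta>1$. The zero-field Ising measures with coupling $\beta$, conditioned on $\sum_sX_s>0$, converge locally to the plus measure $\nu_+$ on the $d$-regular tree. That is, the law on a ball of fixed radius about a uniformly chosen node converges to the corresponding marginal of $\nu_+$ (Montanari et al., 2012).
3. If $p>2d^2$, any two graphs on $p$ nodes with maximum degree $d$ can be placed on one node set with no common edge (Sauer and Spencer, 1978).

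**The graphs.** For $j=1,\dots,d$, the map $z\mapsto3j-1/(z-3j)$ is an involution in $PSL_2(\mathbb Z)$. It exchanges the inside and outside of the unit circle centered at $3j$. The corresponding discs are disjoint, so by the ping-pong lemma these maps generate a free product of $d$ groups of order two. As $d\ge3$, this group has no solvable subgroup of finite index.

Apply result 1 to the lifts of the generators, and pass to $PSL_2(\mathbb F_\ell)$. This gives vertex-transitive $d$-regular expanders $G_\ell$. Their girth tends to infinity, since each nontrivial reduced word remains nontrivial modulo all large primes.

**The errors.** Let $X$ be the zero-field Ising model on $G_\ell$ with coupling $\beta$. Set $\zeta=X$ if $\sum_sX_s\ge0$, and $\zeta=-X$ otherwise.

The probability that $\sum_sX_s=0$ tends to zero. To see this, condition on the complement of an independent set of at least $p/(d+1)$ nodes. The remaining states are independent with variances bounded below, so the Berry–Esseen theorem applies. By result 2 and transitivity, the law of $\zeta$ near every node converges to $\nu_+$. In particular, $\mathbb E\zeta_s$ tends to the magnetization $\mu>0$ of $\nu_+$.

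Let $\mu_r$ be the mean of the root of the tree when all states at distance $r$ equal $1$. Then $\mu_r\downarrow\mu$. Fix $r$, and let $f_s(X)$ be the conditional mean of $X_s$ given the states at distance at least $r$. For large $\ell$, this is an odd function of the states at distance exactly $r$, and $f_s\le\mu_r$ by monotonicity. Since $\nu_+$ is a Gibbs measure, $\mathbb Ef_s(\zeta)\to\mu$.

If $\operatorname{dist}(s,t)\ge r$, then because $\zeta=\pm X$,

$$
\mathbb E\zeta_s\zeta_t=\mathbb EX_sX_t=\mathbb Ef_s(X)X_t=\mathbb Ef_s(\zeta)\zeta_t .
$$

Consequently

$$
|\mathbb E\zeta_s\zeta_t-\mu_r\mathbb E\zeta_t|\le\mathbb E[\mu_r-f_s(\zeta)]=\mu_r-\mu+o(1).
$$

It follows that $|\operatorname{Cov}(\zeta_s,\zeta_t)|\le2(\mu_r-\mu)+o(1)$, uniformly over such pairs. Choose $r$ with $2(\mu_r-\mu)<\mu^2/40$. For all large $\ell$, the law of $\zeta$ satisfies (A3) with $q=\mu/2$ and $D=d^r$.

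**Equality of the observed laws.** By result 3, there is a copy $G'_\ell$ of $G_\ell$ on the same nodes that shares no edge with it. Construct $X'$ and $\zeta'$ on $G'_\ell$ as above, independently of $X$.

The first model has latent vector $X$ and errors $\zeta'$. The second has latent vector $X'$ and errors $\zeta$. Given $X'$, the vector $\zeta'$ is either $X'$ or $-X'$, and $X$ has the same law as $-X$. Hence $(X_s\zeta'_s)_s$ has the law of $(X_sX'_s)_s$. The same argument applies to $(X'_s\zeta_s)_s$. The two observed laws coincide, which proves part (b). $\square$

## Appendix C Proofs of the Propositions

### C.1 Proof of Proposition 3

Let $b$ be the node of $B$ with outside neighbors. Set $\xi_s=X_sX_b$ for $s\in B$ and $\xi_s=1$ elsewhere. Let $X^0$ be obtained from $X$ by replacing every state in $B$ by $X_b$, so that $X=X^0\xi$ coordinatewise.

The energy inside $B$ is a function of $\xi$, and the rest of the energy is a function of $X^0$. So $\xi$ and $X^0$ are independent. The modified model is likewise $X'=X^0\xi'$, with the same law of $X^0$.

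Observe $X$ with sign errors distributed as $\xi'$, and $X'$ with sign errors distributed as $\xi$. Both observations have the law of the independent product $X^0\xi\xi'$.

The errors are confined to $B\setminus\{b\}$, which has at most $D+1$ nodes, so (A1) holds. Each of their moments is an even moment of a connected ferromagnet, and is positive by Griffiths' inequalities. By Section 5, (A2) holds for some $\kappa>0$. $\square$

### C.2 Proof of Proposition 4

For a set $B$ with $|B|\ge2$, let $J=\partial B\setminus U(B)$. Let $e_B$ count the edges inside $B$, and let $e_J\ge2|J|$ count those between $B$ and $J$. Then

$$
|U(B)|=\sum_{v\in B}\deg v-2e_B-e_J.
$$

If $e_B+e_J\le|B|+|J|-a$, it follows that

$$
|U(B)|\ge\sum_{v\in B}(\deg v-2)+2a. \tag{10}
$$

**Part (a).** A cycle formed from the counted edges has length at most $2|B|\le2K+2$. These edges therefore form a forest, and we may take $a=1$. By (10), $|U(B)|\ge\max_{v\in B}\deg v+|B|-1$, which gives (A4)(i). Condition (A5) holds because there are no triangles or squares.

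**Part (b).** With probability tending to one, no subgraph on at most $2d(d+1)$ nodes has more edges than nodes (Wormald, 1999). Also, for some $\varepsilon(d)>0$, with probability tending to one all sets with $|B|\le\varepsilon p$ satisfy $|\partial B|\ge(d-9/4)|B|$ (Hoory et al., 2006, Section 4.6).

For $2\le|B|\le2d$, use (10) with $a=0$ to get $|U(B)|\ge2(d-2)>d$. For $2d<|B|\le\varepsilon p$, counting the edges leaving $B$ gives

$$
|U(B)|\ge2|\partial B|-d|B|\ge|B|/2>d.
$$

So (A4)(i) holds whenever $K+1\le\varepsilon p$.

If (A5) failed for an edge $uv$, two other neighbors of $u$ would yield distinct cycles of length at most four through $uv$. Their union would have at most six nodes and more edges than nodes, which has been excluded.

**Part (c).** Let $2\le|B|\le K+1$. In each coordinate, $B$ misses at least three consecutive values, so $B\cup\partial B$ can be regarded as a subset of $\mathbb Z^m$.

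In each of the $2m$ coordinate directions, take an extreme point of $B$ and move one step outward. This gives $2m$ distinct unique neighbors.

If $B$ is connected, it contains an edge, say in direction 1. The two lines in direction 2 through its endpoints supply four boundary nodes. These differ from the $2m-2$ outward nodes in the other directions, so $|\partial B|\ge2m+2$. This proves (A4)(ii). For (A5), take $w=2u-v$. $\square$
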